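\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\nnz}{\operatorname{nnz}}

\title{Where Does the Extrapolation Land?\\A Short Proof of Sparse Block Acceleration for\\Entropy-Regularized Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Podlipnova, Mashtaler, Agafonov, Dorn and Gasnikov proved that the sum-exp dual of an
entropy-regularized linear program can be minimized by an accelerated block method with sparse
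updates, although its curvature is unbounded. We give a simpler, self-contained proof of their
theorem, for the same algorithm and under the same hypotheses. The main difficulty is to bound the
optimality gap at the extrapolated point. We obtain this bound from the convexity inequality that
the classical accelerated analysis already contains, by one application of Young's inequality. This
removes the estimate of the full Hessian and the first-crossing argument built on it. A single dyadic
count of the draws of each block then gives both the iteration bound and the arithmetic bound. The
count also shows that two of the four terms in the arithmetic bound disappear after a constant-time
correction of one input.
\end{abstract}

\section{Introduction}
An entropy-regularized linear program with data $A\in\R^{m\times n}$, $b$, $c$ and $\gamma>0$ is the
problem
\[
\min_{x\ge0}\Bigl\{\ip{c}{x}+\gamma\sum_jx_j(\log x_j-1):Ax=b,\ \mathbf1^\top x=1\Bigr\}.
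\]
Entropic optimal transport is the best-known case \citep{cuturi2013}. We assume throughout that
$A\bar x=b$ for some $\bar x>0$, and that $A^\top q=\mathbf1$ and $\ip qb=1$ for some $q$. The last
constraint then follows from the others, and dualizing without it gives the \emph{sum-exp} (SE)
objective
\begin{equation}\label{eq:se}
\phi(\lambda)=-\ip b\lambda+\gamma\sum_{j=1}^nx_j(\lambda),\qquad
x_j(\lambda)=\exp\bigl((A_j^\top\lambda-c_j)/\gamma\bigr),
\end{equation}
where $A_j$ is column $j$ of $A$. A partial derivative of $\phi$ reads one row of $A$, which suits
coordinate methods. However, $\phi$ has no global smoothness constant.

\paragraph{Acceleration with sparse updates.}
\citet{podlipnova2026} bound the curvature of $\phi$ on a block $B$ of coordinates by
$\kappa_B+\nu_BF$, where $F=\phi-\min\phi$, and build an accelerated method on this bound. Their
main result, Theorem~4.3, says that the method reaches expected gap $\eps$ at leading arithmetic
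cost $\widetilde O(r\eps^{-1/2}\sum_Bd_B\sqrt{\kappa_B})$. Here $r$ bounds the initial distance to a
minimizer and $d_B$ is the amount of data in block $B$. The result rests on the curvature bound
(their Theorem~3.1) and on a guarantee for one run of the method (their Theorem~4.2). We prove all
three.

\paragraph{The difficulty, and how it has been met.}
The classical analysis of accelerated coordinate descent
\citep{nesterov2012,allenzhu2016,nesterovstich2017} controls the gap at an iterate $u$. The step is
taken from an extrapolated point $y$, so when curvature grows with the gap
\citep{liu2025,alimisis2025} one must also bound $F(y)$. \citet{podlipnova2026} assemble the block
bounds into a bound on the full Hessian, join $y$ to an auxiliary point of small gap, and use
Taylor's formula to exclude a first crossing of a gap level on that segment. For full gradients,
\citet[Lemma~4.4]{yulin2026}, building on \citet{li2023}, also expand around a nearby controlled
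point. \citet{tyurin2025} sets step sizes from the gap level certified by a potential, and justifies
them by continuity in the step size. The December 2026 revision of \citet{lobanov2026} bounds
coordinate queries for a different method, which projects onto a ball and corrects its weights after
each draw. For the arithmetic theorem we know of no earlier proof besides the original one.

\paragraph{Where does the extrapolation land?}
Let $y=(Tu+av)/(T+a)$, where $v$ is the momentum iterate, and let $u^\star$ be a minimizer. The
classical analysis uses the convexity inequality
\[
(T+a)F(y)\le TF(u)+a\ip{\nabla F(y)}{v-u^\star}.
\]
Our observation is that this inequality already bounds $F(y)$. No block step can decrease the
objective by more than the gap, so $\nabla F(y)$ is bounded in terms of $F(y)$ itself. With the
weights of the method, the resulting multiple of $F(y)$ on the right is small enough to be absorbed
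on the left. Absorbing a self-bounded gradient is a familiar device for smooth losses
\citep{srebro2010}, including in accelerated methods \citep{cotter2011}. Here we use it to certify
the smoothness constants themselves.

\paragraph{Contributions.}
We replace two parts of the original proof. First, the absorption just described gives the same
bound on $F(y)$ from information at $y$ alone (Lemma~\ref{lem:step}). Second, one count of the draws
of a fixed block replaces both the two-regime analysis of the weights and the separate summation of
the work (Lemma~\ref{lem:count}). This count also gives the two-term work bound of
Corollary~\ref{cor:two}. The algorithm and the three theorems are due to \citet{podlipnova2026}. For
the curvature bound, block descent, the repetitions and the sparse storage we follow their ideas and
include full proofs.

\section{Curvature of the sum-exp objective}\label{sec:curvature}
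Fix a partition of $\{1,\dots,m\}$ into blocks $B$. Norms are Euclidean or spectral. Let $A_{B,j}$
be the restriction of $A_j$ to $B$, and put $\rho_B=\max_j\|A_{B,j}\|$.

\begin{theorem}[Hessian--gap bound]\label{thm:hg}
The function $\phi$ has a minimizer $\lambda^\star$. For all $\theta>1$, all blocks $B$ and all
$\lambda$,
\begin{equation}\label{eq:hg}
\nabla^2_{BB}\phi(\lambda)\preceq c_\theta\nabla^2_{BB}\phi(\lambda^\star)
+\frac{\theta\rho_B^2}{\gamma^2}F(\lambda)I,\qquad c_\theta=\theta\log\frac\theta{\theta-1}.
\end{equation}
Moreover $\|\nabla^2_{BB}\phi(\lambda^\star)\|\le\rho_B^2/\gamma$.
\end{theorem}

The proof compares the Hessian with the gap one column at a time (Appendix~\ref{app:hg}), and the
entries of $A$ may have either sign. With $\theta=2$, any
$\bar H_B\ge\|\nabla^2_{BB}\phi(\lambda^\star)\|$ gives the curvature bound $\kappa_B+\nu_BF$ with
\begin{equation}\label{eq:constants}
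\kappa_B=(2\log2)\,\bar H_B,\qquad \nu_B=2\rho_B^2/\gamma^2 .
\end{equation}
One may always take $\bar H_B=\rho_B^2/\gamma$. The results below hold for any valid constants,
including the sharper ones of \citet[Section~3.2]{podlipnova2026}.

\section{The accelerated block method}\label{sec:method}
Let $f:\R^m\to\R$ be convex and $C^2$, with a minimizer $u^\star$, and write $F=f-f(u^\star)$. Assume
the block gap-growth condition
\begin{equation}\label{eq:bgg}
\nabla^2_{BB}f(u)\preceq\bigl(\kappa_B+\nu_BF(u)\bigr)I\qquad\text{for all $u$ and $B$},
\end{equation}
where $\kappa_B,\nu_B\ge0$. Put $C_0=\sum_B\sqrt{\kappa_B}$ and $C_1=\sum_B\sqrt{\nu_B}$, and assume
$C_0>0$. The map $U_B$ extends a vector indexed by $B$ to $\R^m$ by zeros.

The inputs are a point $z$, bounds $\bar\Delta\ge F(z)$ and $r\ge\|z-u^\star\|$, a failure level
$\delta\in(0,1)$ and a target $0<\eps<\bar\Delta$. If $r=0$ the method returns the minimizer $z$, so
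let $r>0$. Starting from $\Pi=r^2/\delta$ and $T_0=r^2/(2\bar\Delta)$, define
\begin{equation}\label{eq:schedule}
\begin{gathered}
\Delta_k=\Pi/T_k,\qquad
\sqrt{L_{k,B}}=\sqrt{\kappa_B}+\sqrt{5\nu_B\Delta_k},\qquad
M_k=C_0+\sqrt{5\Delta_k}\,C_1,\\
p_{k,B}=\sqrt{L_{k,B}}/M_k,\qquad
T_{k+1}=T_k+a_{k+1}=M_k^2a_{k+1}^2,\qquad a_{k+1}>0 .
\end{gathered}
\end{equation}
This schedule is deterministic, $\sum_Bp_{k,B}=1$, and
\begin{equation}\label{eq:key}
a_{k+1}^2L_{k,B}=T_{k+1}\,p_{k,B}^2 .
\end{equation}
Let $N$ be the first index with $T_N\ge\Pi/\eps$. It is finite because
$a_{k+1}\ge\sqrt{T_0}/M_0$.

\begin{algorithm}[ht]
\caption{One phase of the method of \citet{podlipnova2026}}\label{alg:main}
\begin{algorithmic}[1]
\State $u_0\gets z$, \ $v_0\gets z$
\For{$k=0,\dots,N-1$}
\State $y_k\gets(T_ku_k+a_{k+1}v_k)/T_{k+1}$
\State draw $B=B_k$ with probability $p_{k,B}$, and put $g_B\gets\nabla_Bf(y_k)$
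\State choose any $u_{k+1}\in y_k+\operatorname{range}U_B$ with
$f(u_{k+1})\le f(y_k-U_Bg_B/L_{k,B})$
\State $v_{k+1}\gets v_k-(a_{k+1}/p_{k,B})\,U_Bg_B$
\EndFor
\State \Return $u_N$
\end{algorithmic}
\end{algorithm}

Condition \eqref{eq:bgg} enters the analysis only through the following lemma, which also appears in
\citet[Appendix~C]{podlipnova2026}.

\begin{lemma}[Block descent]\label{lem:descent}
Let $y\in\R^m$ and $g_B=\nabla_Bf(y)$. If $L>0$ and $L\ge\kappa_B+\nu_BF(y)$, then
$F(y-U_Bg_B/L)\le F(y)-\|g_B\|^2/(2L)$. Consequently
\begin{equation}\label{eq:self}
\|g_B\|^2\le2\bigl(\kappa_B+\nu_BF(y)\bigr)F(y).
\end{equation}
\end{lemma}

Let $\Phi_k=T_kF(u_k)+\frac12\|v_k-u^\star\|^2$ be the usual potential, and let $\E_k$ denote
expectation given the history before $B_k$ is drawn.

\begin{lemma}[One step]\label{lem:step}
If $\Phi_k\le\Pi$, then $F(y_k)\le4\Delta_k$ and $\E_k\Phi_{k+1}\le\Phi_k$.
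\end{lemma}

Both claims come from the convexity inequality in the introduction. Its inner product is absorbed
for the first claim, and cancelled by the update of $v_k$ for the second.

\begin{lemma}[Draws of one block]\label{lem:count}
Let $\ell=\lceil\log_2(2\bar\Delta/(\delta\eps))\rceil$ and
$\beta=\min\{\sqrt{5\Delta_0}/C_0,\,1/C_1\}$, with $1/0=\infty$. The expected number of draws of
block $B$ in one phase satisfies
\begin{equation}\label{eq:count}
\sum_{k<N}p_{k,B}\le\Bigl(\frac{4r}{\sqrt{\delta\eps}}+\frac\ell{C_0}\Bigr)\sqrt{\kappa_B}
+\ell\Bigl(\frac{\sqrt5\,r}{\sqrt\delta}+\beta\Bigr)\sqrt{\nu_B}.
\end{equation}
\end{lemma}

By \eqref{eq:key}, $p_{k,B}$ is the increment $T_{k+1}-T_k$ times a factor that decreases with $k$.
The sum therefore telescopes over each doubling of $T_k$.

\begin{theorem}[One phase]\label{thm:phase}
Under \eqref{eq:bgg} and with the inputs above, Algorithm~\ref{alg:main} satisfies
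$\Prob(F(u_N)\le\eps)\ge1-\delta$, and
\[
N\le\frac{4rC_0}{\sqrt{\delta\eps}}+\ell\Bigl(2+\frac{\sqrt5\,rC_1}{\sqrt\delta}\Bigr)
=\widetilde O\Bigl(1+\frac{rC_0}{\sqrt{\delta\eps}}+\frac{rC_1}{\sqrt\delta}\Bigr).
\]
\end{theorem}

The first claim is Markov's inequality for $\min\{\Phi_N,\Pi\}$, and the second is \eqref{eq:count}
summed over the blocks. Appendix~\ref{app:phase} proves the three lemmas and the theorem.

\paragraph{Arithmetic cost.}
Now take $f=\phi$, and put
\[
d_B=|B|+\nnz(A_{B:}),\qquad S_0=\sum_Bd_B\sqrt{\kappa_B},\qquad S_1=\sum_Bd_B\sqrt{\nu_B}.
\]
We count exact real operations, with unit cost for an exponential, a square root or a uniform random
number. For this count, $u_{k+1}$ is the explicit point $y_k-U_Bg_B/L_{k,B}$, or any other admissible
point whose displacement from $y_k$ is found in $O(d_B)$ operations.

\begin{theorem}[Sparse work]\label{thm:work}
Let $f=\phi$, with $z,r,\bar\Delta,\eps$ as above. Run $J=\lceil\log_3(2\bar\Delta/\eps)\rceil$
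independent phases from $z$, each with failure level $1/3$ and target $\eps/2$. Let $\widehat u$
minimize $\phi$ over $z$ and the $J$ outputs. Then $\E F(\widehat u)\le\eps$ and
$\Prob(F(\widehat u)\le\eps/2)\ge1-3^{-J}$.

Put $\chi=\min\{\sqrt{2\bar\Delta}/C_0,\,1/C_1\}$ if $C_1>0$, and $\chi=0$ otherwise. The work
$W_{\rm opt}$ of all phases, including comparisons, storage of the best candidate and resets,
satisfies
\begin{equation}\label{eq:work}
\E W_{\rm opt}=O\Bigl(J\,\frac{rS_0}{\sqrt\eps}+J^2\Bigl(\frac{S_0}{C_0}+rS_1+\chi S_1\Bigr)\Bigr)
=\widetilde O\Bigl(\frac{S_0}{C_0}+\frac{rS_0}{\sqrt\eps}+rS_1+\chi S_1\Bigr).
\end{equation}
Initialization and the output of $x(\widehat u)$ each cost a further $O(\nnz(A)+m+n)$.
\end{theorem}

The bound is again \eqref{eq:count}, now summed with weights $d_B$ (Appendix~\ref{app:work}). The
terms $S_0/C_0$ and $\chi S_1$ come only from the last iteration in each doubling of $T_k$. They can
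be removed by correcting an overestimated $\bar\Delta$.

\begin{corollary}[Two-term work bound]\label{cor:two}
In Theorem~\ref{thm:work}, if $2rC_1\le1$, first replace $\bar\Delta$ by
$\min\{\bar\Delta,4r^2C_0^2\}$, and return $z$ if the new value is at most $\eps$. For every value of
$rC_1$, the resulting method has $\E F(\widehat u)\le\eps$ and
$\E W_{\rm opt}=\widetilde O(rS_0/\sqrt\eps+rS_1)$.
\end{corollary}

\subsection{Sparse storage of the iterates}\label{sec:lazy}
Forming $y_k$ would cost $m$ operations. As in \citet{podlipnova2026}, we avoid this by a change of
variables of the kind used by \citet{leesidford2013} and \citet{fercoq2015}. Put
$w_k=T_k(u_k-v_k)$. The definition of $y_k$ gives $w_k=T_{k+1}(y_k-v_k)$, so
\begin{equation}\label{eq:lazy}
u_k=v_k+\frac{w_k}{T_k},\qquad y_k=v_k+\frac{w_k}{T_{k+1}},\qquad
\frac{w_{k+1}-w_k}{T_{k+1}}=(u_{k+1}-y_k)-(v_{k+1}-v_k).
\end{equation}
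Thus $v_k$ and $w_k$ change only on the drawn block. The implementation stores these two vectors and
their images under $A^\top$.

\section{Discussion and limitations}
Table~\ref{tab:compare} lists the steps in which the two proofs differ. The change in the
probability step is minor, since truncating a potential is a standard alternative to stopping it.
The other changes remove whole arguments. Apart from Lemma~\ref{lem:descent} and the truncation,
unbounded curvature now adds only \eqref{eq:grad} and \eqref{eq:absorb} to the classical potential
argument.

\begin{table}[ht]
\centering\small
\caption{The steps that differ from Appendix~C of \citet{podlipnova2026}.}\label{tab:compare}
\begin{tabular}{@{}p{0.16\linewidth}p{0.45\linewidth}p{0.31\linewidth}@{}}
\toprule
Step & Original proof & This proof\\
\midrule
Gap at $y_k$ & Block Cauchy--Schwarz inequality, full Hessian bound, auxiliary point, first
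crossing, Taylor's formula & Young's inequality in \eqref{eq:coupling}\\[0.5ex]
Iteration count & Recursion for $\sqrt{T_k}$, solved in two regimes & Sum of \eqref{eq:count}\\[0.5ex]
Expected work & Second summation, with a logarithmic comparison and an overshoot bound &
Weighted sum of \eqref{eq:count}\\[0.5ex]
Failure bound & Stopped supermartingale, Doob's inequality & Truncation, Markov's inequality\\
\bottomrule
\end{tabular}
\end{table}

\emph{Inputs.} The algorithm is unchanged, so it still needs valid $r$ and $\bar\Delta$. A shorter
proof does not reduce the slack in the schedule that \citet{podlipnova2026} observe in experiments.

\emph{Logarithms.} Our logarithmic factors depend only on $\bar\Delta/(\delta\eps)$, and we have not
optimized them. The factor $J$ on the leading term comes from the repetitions. The projected method
of \citet{lobanov2026} obtains its query bound in expectation without repetitions.

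\emph{Precision.} Like the original theorem, ours counts exact real operations and does not address
overflow or bit complexity.

\subsection*{AI use statement}
The text and proofs of this paper were produced by a language model. They have not been checked by a
proof assistant.

\subsection*{Reproducibility statement}
The appendices prove every stated result, and there are no experiments. Beyond textbook facts, the
only result used without proof is the alias method, stated in Appendix~\ref{app:work}.

\appendix

\section{Proof of the curvature bound}\label{app:hg}
With $s=A^\top\lambda$ and $b=A\bar x$, we have
$\phi(\lambda)=\sum_j(\gamma e^{(s_j-c_j)/\gamma}-\bar x_js_j)$. Each summand tends to $+\infty$ as
$|s_j|\to\infty$, so the sum attains its minimum on the subspace $\operatorname{range}A^\top$. At a
minimizer $\lambda^\star$, the point $x^\star=x(\lambda^\star)$ satisfies $Ax^\star=b$, and hence
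$\mathbf1^\top x^\star=\ip qb=1$.

Put $t_j=A_j^\top(\lambda-\lambda^\star)/\gamma$ and $h(t)=e^t-1-t\ge0$. From \eqref{eq:se} and
$b=Ax^\star$,
\[
F(\lambda)=\gamma\sum_jx_j^\star h(t_j),\qquad
\nabla^2_{BB}\phi(\lambda)=\frac1\gamma\sum_jx_j^\star e^{t_j}A_{B,j}A_{B,j}^\top .
\]
Since $\theta h(t)+c_\theta-e^t=\theta h(t-c_\theta/\theta)\ge0$, we may bound $e^{t_j}$ by
$c_\theta+\theta h(t_j)$. Using $A_{B,j}A_{B,j}^\top\preceq\rho_B^2I$ in the terms containing $h$
gives \eqref{eq:hg}. Using it at $\lambda=\lambda^\star$ gives the last claim of
Theorem~\ref{thm:hg}. \qed

\section{Proof of the phase guarantee}\label{app:phase}

\paragraph{Block descent: proof of Lemma~\ref{lem:descent}.}
We may assume $G:=\|g_B\|^2/L>0$. Let $\psi(t)=F(y-tU_Bg_B/L)$, so that $\psi'(0)=-G$, and let $\tau$
minimize $\psi$ on $[0,1]$. On $[0,\tau]$ convexity gives $\psi\le F(y)$, so \eqref{eq:bgg} gives
$\psi''\le G$, and hence $\psi'(t)\le-(1-t)G$. If $\tau<1$, then $\psi'(\tau)<0$, contrary to
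minimality. Thus $\tau=1$, and integration gives $\psi(1)\le F(y)-G/2$. As $\psi(1)\ge0$, we get
$\|g_B\|^2\le2LF(y)$. Letting $L$ decrease to $\kappa_B+\nu_BF(y)$ proves \eqref{eq:self}. \qed

\paragraph{Absorption and cancellation: proof of Lemma~\ref{lem:step}.}
Omit the index $k$, write $+$ for the index $k+1$, and put $a=a_{k+1}$ and $g=\nabla f(y)$. By
convexity, $F(y)-F(u)\le\ip g{y-u}$ and $F(y)\le\ip g{y-u^\star}$. Adding these with weights $T$ and
$a$, and using $T_+y=Tu+av$, gives
\begin{equation}\label{eq:coupling}
T_+F(y)\le TF(u)+a\ip g{v-u^\star}.
\end{equation}
Let $\sigma=\max\{1,F(y)/(5\Delta)\}$, so that $\kappa_B+\nu_BF(y)\le\sigma L_B$ for every $B$. By
\eqref{eq:self} and \eqref{eq:key},
\begin{equation}\label{eq:grad}
a^2\|g\|^2\le2\sigma F(y)\sum_Ba^2L_B=2\sigma T_+F(y)\sum_Bp_B^2\le2\sigma T_+F(y).
\end{equation}
Young's inequality in \eqref{eq:coupling} now yields
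\begin{equation}\label{eq:absorb}
T_+F(y)\le TF(u)+\sigma\|v-u^\star\|^2+\frac{a^2\|g\|^2}{4\sigma}\le2\sigma\Phi+\tfrac12T_+F(y).
\end{equation}
Since $\Phi\le\Pi\le T_+\Delta$, this says $F(y)\le4\sigma\Delta=\max\{4\Delta,\frac45F(y)\}$.
Therefore $F(y)\le4\Delta$ and $\sigma=1$.

Lemma~\ref{lem:descent} thus applies to the drawn block with $L=L_B>0$. By \eqref{eq:key},
\[
T_+F(u_+)\le T_+F(y)-\frac{T_+\|g_B\|^2}{2L_B}=T_+F(y)-\tfrac12\|v_+-v\|^2 .
\]
Adding $\frac12\|v_+-u^\star\|^2$ and expanding the square gives
\[
\Phi_+\le T_+F(y)+\tfrac12\|v-u^\star\|^2+\ip{v_+-v}{v-u^\star}.
\]
A block with $p_B=0$ has $\kappa_B=\nu_B=0$, hence $g_B=0$ by \eqref{eq:self}. So
$\E_k(v_+-v)=-ag$, and \eqref{eq:coupling} gives $\E_k\Phi_+\le\Phi$. \qed

\paragraph{Counting by doublings: proof of Lemma~\ref{lem:count}.}
For $k<N$ we have $T_0\le T_k<\Pi/\eps$, and $\Pi/(\eps T_0)=2\bar\Delta/(\delta\eps)$. So $T_k$ lies
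in one of the $\ell$ intervals $[t,2t)$ with $t=T_0,2T_0,\dots,2^{\ell-1}T_0$, and each such $t$ is
below $\Pi/\eps$. Group the indices $k<N$ by interval. In the group of $t$, \eqref{eq:key} gives
\[
p_{k,B}=a_{k+1}\sqrt{L_{k,B}/T_{k+1}}
\le\frac{T_{k+1}-T_k}{t}\Bigl(\sqrt{t\kappa_B}+\sqrt{5\Pi\nu_B}\Bigr).
\]
Over all indices of the group except the last, the increments $T_{k+1}-T_k$ add up to less than $t$.
These indices therefore contribute at most $\sqrt{t\kappa_B}+\sqrt{5\Pi\nu_B}$. For the last index,
\eqref{eq:schedule} and $\Delta_k\le\Delta_0$ give
\begin{equation}\label{eq:last}
p_{k,B}\le\sqrt{\kappa_B}/C_0+\beta\sqrt{\nu_B}.
\end{equation}
Summing over the groups, with $\sum_t\sqrt t\le\sqrt{\Pi/\eps}\,/(1-2^{-1/2})\le4\sqrt{\Pi/\eps}$ and
$\Pi=r^2/\delta$, proves \eqref{eq:count}. \qed

\paragraph{One phase: proof of Theorem~\ref{thm:phase}.}
Let $\Psi_k=\min\{\Phi_k,\Pi\}\ge0$. Then $\E_k\Psi_{k+1}\le\Psi_k$. This follows from
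Lemma~\ref{lem:step} if $\Phi_k\le\Pi$, and from $\Psi_{k+1}\le\Pi=\Psi_k$ otherwise. Since
$T_N\ge\Pi/\eps$, the event $F(u_N)>\eps$ forces $\Psi_N=\Pi$. Hence
\[
\Pi\,\Prob(F(u_N)>\eps)\le\E\Psi_N\le\Phi_0\le T_0\bar\Delta+\tfrac12r^2=\delta\Pi .
\]
For the bound on $N$, sum \eqref{eq:count} over $B$, using $\sum_Bp_{k,B}=1$ and $\beta C_1\le1$.
\qed

\section{Sparse implementation and proof of the work bound}\label{app:work}
We use the alias method \citep{vose1991}: a distribution on $s$ points can be preprocessed in $O(s)$
operations so that each independent sample costs $O(1)$.

\paragraph{Initialization and output.}
Store $A$ by rows, compute $x(z)$, and set $(v,w,A^\top v,A^\top w)=(z,0,A^\top z,0)$. To obtain
$\rho_B$, and with it the constants \eqref{eq:constants}, accumulate the squared entries of $A_{B:}$
by column in a scratch array and then clear the entries used. The sharper choices of $\bar H_B$
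mentioned in Section~\ref{sec:curvature} need only counts and extreme entries, found in the same way.
Build alias tables for $\pi^{(0)}_B=\sqrt{\kappa_B}/C_0$ and, if $C_1>0$, for
$\pi^{(1)}_B=\sqrt{\nu_B}/C_1$. All this is done once and costs $O(\nnz(A)+m+n)$. The final
computation of $\widehat u$ and $x(\widehat u)$ has the same cost.

\paragraph{One iteration.}
The scalars $\Delta_k$, $M_k$, $a_{k+1}$ and $T_{k+1}$ cost $O(1)$. Sampling from $\pi^{(0)}$ with
probability $C_0/M_k$, and from $\pi^{(1)}$ otherwise, produces the law $p_{k,\cdot}$ at cost $O(1)$.
By \eqref{eq:lazy}, any one value $x_j(y_k)$ is available in $O(1)$ from the stored vectors. So
$g_B=A_{B:}x(y_k)-b_B$ costs $O(d_B)$. The increments of $v$ and $w$ are supported on $B$, so
updating all four stored vectors also costs $O(d_B)$.

\paragraph{The end of a phase.}
Using membership flags, keep a list $\mathcal I$ of the rows in drawn blocks and a list $\mathcal J$
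of the columns with a nonzero in those rows. Then $|\mathcal I|+|\mathcal J|\le\sum_{k<N}d_{B_k}$, and
no stored entry outside these lists has changed. Hence
\[
\phi(u_N)-\phi(z)=-\sum_{i\in\mathcal I}b_i(u_N-z)_i
+\gamma\sum_{j\in\mathcal J}\bigl(x_j(u_N)-x_j(z)\bigr).
\]
Evaluate this by \eqref{eq:lazy} and compare it with the best value so far, initially $0$. If it is
smaller, save $u_N-z$ as a sparse list, charging the later deletion of that list to its creation.
Finally restore the listed entries and flags. These operations cost $O(|\mathcal I|+|\mathcal J|)$,
so a whole phase costs $O(\sum_{k<N}d_{B_k})$.

\paragraph{Accuracy and work: proof of Theorem~\ref{thm:work}.}
By Theorem~\ref{thm:hg}, Theorem~\ref{thm:phase} applies to $\phi$. Independence gives
$\Prob(F(\widehat u)>\eps/2)\le3^{-J}\le\eps/(2\bar\Delta)$. Since always
$F(\widehat u)\le F(z)\le\bar\Delta$, we obtain $\E F(\widehat u)\le\eps$.

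With failure level $1/3$ and target $\eps/2$, we have
$\ell=\lceil\log_2(12\bar\Delta/\eps)\rceil=O(J)$ and $\Delta_0=6\bar\Delta$, so
$\beta S_1\le\sqrt{15}\,\chi S_1$. Multiplying \eqref{eq:count} by $d_B$ and summing over $B$ gives
\[
\E\sum_{k<N}d_{B_k}\le\frac{10\,rS_0}{\sqrt\eps}+\ell\Bigl(\frac{S_0}{C_0}+4rS_1+4\chi S_1\Bigr).
\]
There are $J$ phases, and \eqref{eq:work} follows. \qed

\paragraph{Removing two terms: proof of Corollary~\ref{cor:two}.}
Convexity and \eqref{eq:self} give
\[
F(z)^2\le r^2\|\nabla\phi(z)\|^2\le2r^2\bigl(C_0^2+C_1^2F(z)\bigr)F(z).
\]
If $2rC_1\le1$, this implies $F(z)\le4r^2C_0^2$. So the new $\bar\Delta$ is valid, and the accuracy
guarantee is preserved.

Suppose the phases are run. Either $2rC_1>1$, or $\bar\Delta\le4r^2C_0^2$ and so
$C_0\sqrt{T_0}\ge1/\sqrt8$. In both cases $M_k\sqrt{T_k}=C_0\sqrt{T_k}+\sqrt{15}\,rC_1\ge1/3$. As
$T_k<6r^2/\eps$ for $k<N$, it follows that
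\[
p_{k,B}\le3\sqrt{T_kL_{k,B}}\le3r\Bigl(\sqrt{6\kappa_B/\eps}+\sqrt{15\nu_B}\Bigr).
\]
Use this in place of \eqref{eq:last} in the proof of Lemma~\ref{lem:count}. Each phase then has
expected cost $O(\ell(rS_0/\sqrt\eps+rS_1))$, and summing over the $J$ phases proves the claim. \qed

\end{document}
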